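# Survivable networks, Steiner forests and the price of integrality

Claude

*Autonomous unpublished manuscript*

We study the survivable network design problem with arbitrary pairwise edge-connectivity requirements, when edges may be bought repeatedly. Let $Z$ be the value of its linear programming (LP) relaxation. Given a forest of cost at most $\sigma$ joining every pair with a positive requirement, we construct in polynomial time a survivable network of cost $Z+O(\sigma\sqrt{u\log u})$, where $u=2+Z/\sigma$. In particular, if every requirement is zero or at least $k\ge2$, the approximation ratio and the integrality gap are $1+O(\sqrt{\log k/k})$. This holds whatever the number of vertices and the spread of the requirements. The proof rests on a decomposition property of the relaxation, which extends the parsimonious property from single Steiner vertices to groups of terminals.

*Key words:* Network design, LP relaxations, parsimonious property, integrality gap.

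## 1. Introduction

In the *survivable network design problem* (SNDP), we are given edge costs and a requirement $r_{ij}$ for each pair of vertices. We seek a cheapest multigraph containing $r_{ij}$ edge-disjoint paths between $i$ and $j$, for all $i,j$. As in Goemans and Bertsimas [8], any number of copies of an edge may be bought.

The *parsimonious property* of [8] implies that, under the triangle inequality, a vertex without requirements can be removed without changing the LP bound. Now consider a group of terminals whose requirements all lie within the group. For the rest of the network, these are Steiner vertices. The group, however, benefits from the foreign edges that pass through it. Can it still be removed and treated separately, and at what price? We show that the price is governed by a Steiner forest for the group's own requirements, however large the diameter of the group. We then use this fact to bound the integrality gap.

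The tree heuristic of [8], extended to arbitrary pairs by Agrawal, Klein and Ravi [1], loses a factor logarithmic in the largest requirement. Jain [12] obtained the factor 2. To our knowledge, this is the best published guarantee for general costs and non-uniform requirements, even when the positive requirements all exceed a large constant. The spectral method of Lau and Zhou [17] approaches the LP bound, but only up to an additive term proportional to the number of vertices times the largest cost.

More is known when all requirements equal $k$. Karlin et al. [14] proved the ratio $1+O(1/\sqrt k)$. Hershkowitz, Klein and Zenklusen [10] proved $1+O(1/k)$, with a matching hardness result, and noted that the parsimonious property allows Steiner vertices. Kumar and Swamy [16] reached $1+2/k$ for even $k$ and $1+3/k$ for odd $k$. They also ask whether their additive connectivity guarantees extend to more general requirements.

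We prove the ratio $1+O(\sqrt{\log k/k})$ for arbitrary requirements in $\{0\}\cup[k,\infty)$. There are two new difficulties. First, the arguments of [10, 16] use the fact that crossing cuts can be uncrossed in both possible ways, which fails for non-uniform requirements. Second, the LP solution need not be $k$-edge-connected, even on the terminals, since unrelated groups may share thin routes. Our rate is not shown to be optimal: the best lower bound we know is $1+\Omega(1/k)$.

Section 2 proves the decomposition property. Section 3 shows how to round each part. Section 4 combines the two and derives consequences, and Section 5 contains some remarks. Two technical proofs are placed in appendices.

## 2. The decomposition property

Let $G=(V,E)$ be a complete graph with nonnegative rational costs $c$ and integral requirements $r$. We identify edges, walks and multisets of edges with their incidence vectors, and discard loops. For $w\in\mathbb R^E$ and $S\subseteq V$, put

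$$c(w)=\sum_e c_ew_e,\qquad d_w(S)=\sum_{e\in\delta(S)}w_e,\qquad f(S)=\max_{i\in S,\ j\notin S}r_{ij},$$

with $f(\emptyset)=f(V)=0$. A vector $w\ge0$ is *feasible* if $d_w\ge f$. The least cost of a feasible vector is denoted by $Z$. Survivable networks are the integral feasible vectors. Replacing an edge by a walk with the same ends decreases no cut, and so preserves feasibility.

By [8, Theorem 3], we may assume the triangle inequality. A *terminal* is a vertex with some positive requirement. A *Steiner forest* is a forest on the terminals joining every pair with $r_{ij}>0$. (A forest using other vertices can be shortcut at a factor 2.) For $Q\subseteq V$, let $Z(Q)$ be the LP value when only the requirements inside $Q$ are kept, and let $\operatorname{mst}(Q)$ be the cost of a minimum spanning tree of $Q$.

We use three known facts.

**(F1)** Deleting vertices that are not terminals does not change the LP value [8, Theorem 1].

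**(F2)** Given a rational $w\ge0$ and a vertex $v$, all the weight at $v$ can be *split off* without changing the minimum cut value between any two other vertices ([18]; see the proof of [8, Theorem 1]). Splitting replaces equal amounts of $av$ and $vb$ by the same amount of $ab$. It increases no cut.

**(F3)** For all $A,B\subseteq V$,

$$f(A)+f(B)\le\max\{f(A\cap B)+f(A\cup B),\ f(A\setminus B)+f(B\setminus A)\}.\tag{1}$$

Suppose that $b\ge0$, that $t$ is positive on a multiset $F$ of edges, and that $b+t$ is feasible. Jain's uncrossing argument [12], which does not use integrality of $f-d_b$, shows that the tight cut constraints, restricted to $F$, are spanned by those of a laminar family. If the ends of $F$ lie in a nonempty set $U$, this family has fewer than $2|U|$ distinct nonempty traces on $U$. Hence these constraints have rank less than $2|U|$.

**Theorem 1** (the decomposition property). *Let $T$ be a Steiner forest and let $D>0$. In polynomial time, one can partition the terminals into sets $V_1,\dots,V_p$, each a union of components of $T$, such that*

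$$\sum_i Z(V_i)\le Z+\tfrac32D\,c(T)\qquad\text{and}\qquad\sum_i\operatorname{mst}(V_i)\le c(T)+2Z/D .$$

The proof is based on two lemmas. The dual LP maximizes $\sum f(S)y_S$ over vectors $y\ge0$ indexed by the sets with $f(S)>0$, subject to

$$\ell_e:=\sum_{S:\,e\in\delta(S)}y_S\le c_e\qquad(e\in E).$$

The first lemma says that subtracting a suitable optimal dual barely shortens distances. Its rerouting argument is familiar from the asymmetric traveling salesman problem [21].

**Lemma 2.** *If $T$ is a Steiner forest, there is an optimal dual $y$ such that $\sum y_S\le c(T)$ and every walk $P$ from a vertex $a$ to a vertex $b$ satisfies $(c-\ell)(P)\ge c_{ab}-2c(T)$.*

**Proof.** Every set with $f(S)>0$ is crossed by $T$. Thus $\sum y_S\le\ell(T)\le c(T)$ for every feasible dual. Among optimal duals, choose $y$ to minimize $\sum y_S|S|$ and, subject to this, to maximize $\sum y_S|S|^2$.

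The support of $y$ is laminar. Otherwise, take $A,B$ in the support that are neither disjoint nor nested, and shift a little weight from them to the pair given by (1). Each new set has requirement at most $\max\{f(A),f(B)\}$, so both have positive requirement. The new dual is optimal, and it contradicts the choice of $y$.

Call $e$ *tight* if $\ell_e=c_e$. Each set $S$ in the support is connected by tight edges inside $S$. Otherwise, partition $S$ into $S_1,S_2$ with no tight edge between them. Shift a little weight from $S$ to each $S_i$ with $f(S_i)>0$. Since $f(S)\le\max_i f(S_i)$, this either raises the objective, or preserves it and lowers $\sum y_S|S|$.

Now consider the sets of the support in order of decreasing size. For each set $S$ met by the current walk, replace the portion between the first and last visits to $S$ by a tight path inside $S$. The final walk $P'$ crosses each set at most twice, and $(c-\ell)(P')\le(c-\ell)(P)$. Therefore $c_{ab}\le c(P')\le(c-\ell)(P)+2\sum y_S$. □

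**Lemma 3.** *Let $w$ be rational and feasible. Let $Q$ be a union of components of a Steiner forest $T$, with $d_w(Q)\le D$. Split off all vertices of $Q$, obtaining $w'$. Then $w'$ meets the requirements outside $Q$, and*

$$Z(Q)+c(w')\le c(w)+\tfrac32D\,c(T[Q]).$$

**Proof.** The first claim is (F2). Let $h$ be the restriction of $w$ to the edges meeting $Q$, and put $s=c(T[Q])$. Tracing the splittings gives

$$w'=w-h+\sum_P\mu_Pe_P,\qquad\sum_P\mu_PP\le h .$$

Here each $P$ is a walk through $Q$ with ends outside $Q$, the edge $e_P$ joins its ends, and $\mu_P\ge0$. Each $P$ crosses $\delta(Q)$ twice, so $\sum\mu_P\le D/2$.

Suppose that $S$ separates two vertices $i,j\in Q$. Both $Q\cap S$ and $Q\setminus S$ separate them, and one of these sets sends weight at most $D/2$ out of $Q$. Hence the weight between the two sets is at least $r_{ij}-D/2$, and $d_h(S)\ge r_{ij}-D/2$.

Apply Lemma 2 on the vertex set $V$, keeping only the requirements inside $Q$. We obtain

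$$\ell(h)=\sum_Sy_Sd_h(S)\ge Z(Q)-\tfrac12Ds,$$

$$(c-\ell)(h)\ge\sum_P\mu_P\,(c-\ell)(P)\ge\sum_P\mu_Pc(e_P)-Ds .$$

Adding the two inequalities proves the lemma. □

**Proof of Theorem 1.** By (F1), assume that all vertices are terminals. Let $x$ be an optimal LP solution. We grow moats as in Goemans and Williamson [9], with an activity rule taken from $x$. The use of moat growing to split an instance is due to Bateni, Hajiaghayi and Marx [2].

The initial clusters are the components of $T$. A cluster $S$ is *active* if $d_x(S)\ge D$. Raise variables $y_S$ of all active clusters at unit speed. When an edge between two clusters becomes tight, add it to a set $\Phi$ and merge the clusters. Stop when no cluster is active. Then

$$Z\ge\sum_S y_Sd_x(S)\ge D\sum_S y_S .$$

Next, as long as some inactive cluster, past or present, is left by exactly one edge of $\Phi$, delete that edge. At any moment of the growth, the surviving edges form a forest on the clusters in which no inactive cluster has degree one. The active clusters therefore have average degree at most two. It follows that $c(\Phi)=\sum y_Sd_\Phi(S)\le2\sum y_S\le2Z/D$.

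Let $Q_1,\dots,Q_p$ be the inactive clusters, past or present, left by no surviving edge, in order of nondecreasing size. Put $V_i=Q_i\setminus\bigcup_{h<i}Q_h$, ignoring empty sets. These sets partition $V$, and no edge of $T\cup\Phi$ joins two of them.

Each $V_i$ is connected in $T\cup\Phi$. Indeed, two of its vertices were joined by a path before the deletions. The first deletion on this path would exhibit a cluster $Q_h\subsetneq Q_i$ containing exactly one of them, which is impossible. This proves the second inequality.

Finally, starting from $x$, apply Lemma 3 to $V_1,V_2,\dots$ in turn. When $V_i$ is treated, the vertices of $Q_i\setminus V_i$ are already isolated. Since splitting increases no cut, the weight leaving $V_i$ is at most $d_x(Q_i)<D$. Summing the resulting inequalities completes the proof. □

## 3. Rounding at the price of spanning trees

In this section all $n$ vertices are terminals, and $\tau=\operatorname{mst}(V)$. Every edge costs at most $\tau$. The case $\tau=0$ is trivial, so assume $\tau>0$.

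**Theorem 4.** *A survivable network of cost $Z+O(\tau\log(2+Z/\tau))$ can be found in polynomial time.*

As in discrepancy theory [19], it suffices to remove one binary digit at a time.

**Lemma 5.** *Let $x$ be feasible and half-integral, and let $F$ be its set of nonintegral edges. Let $K\ge2$ be a power of two with $c(F)\le K\tau$. Then a survivable network of cost $c(x)+O(\tau\log K)$ can be found in polynomial time.*

**Proof of Theorem 4.** Let $s=\lceil2\log_2n\rceil$. Round an optimal solution up to multiples of $2^{-s}$, obtaining $x^s$ of cost at most $Z+\tau$. For $i=s-1,\dots,0$, apply Lemma 5, with the least admissible $K$, to the vector $2^ix^{i+1}$ and the requirements $2^ir$. Divide the result by $2^i$ to obtain $x^i$.

Let $\mu\tau$ be the largest cost among the $x^i$. In step $i$ we have $c(F)\le2^{i+1}\mu\tau$. Hence

$$\mu\le\frac Z\tau+1+O\Big(\sum_{i\ge0}2^{-i}\big(i+\log(2+\mu)\big)\Big)=\frac Z\tau+O(\log(2+\mu)).$$

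This gives $\mu=O(1+Z/\tau)$. Substituting in the right-hand side proves the theorem. □

The proof of Lemma 5 alternates between solving an LP and grouping the ends of its fractional edges, in the spirit of Karmarkar and Karp [15]. Done separately at each length scale, this would cost a tree per scale. We avoid that loss by passing a single reserve of capacity from coarse scales to fine ones. The telescoping involved recalls Jones's traveling salesman theorem [13].

Let $W=(v_0,\dots,v_m)$ be a walk with *steps* $e_i=v_{i-1}v_i$. An *interval* is a pair of positions $a<b$. It stands for the edge $v_av_b$ and *covers* the steps $a+1,\dots,b$. For weights $t$ on intervals, $t[i]$ denotes the total weight covering step $i$. A family of intervals is *$M$-short*, where $M\ge2$, if each member contains at most $M$ positions that are ends of members.

**Lemma 6.** *There is a positive integer $L=O(\log M)$, depending only on $M$, with the following property. Let $F$ be $M$-short, let $b\ge0$, and let $b+\frac12F$ be feasible. For any rational prices $p$, of either sign, one can find $z\in\{0,1\}^F$ such that*

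1. *$p(z)\le\frac12p(F)$;*
2. *$|z[i]-\frac12F[i]|\le L$ for every step $i$;*
3. *$b+z+LW$ is feasible.*

The proof is in Appendix 1. The next lemma shows that, with a reserve on the edge joining the ends of $W$, we pay only for the detour that $W$ makes.

**Lemma 7.** *Let $W,F,L$ be as above, let $q=v_0v_m$, and let $a\in\{4L,4L+\frac12\}$. Suppose that $b\ge0$ and that $b+\frac12F+aq$ is feasible. One can find $z\in\{0,1\}^F$ and half-integral $a_i\ge4L$ such that $b+z+\sum_ia_ie_i$ is feasible. The cost increases by at most $7L(c(W)-c_q)$.*

**Proof.** Put $\phi=c(W)-c_q$, and let $W_e$ be the subwalk covered by $e$. Choose a minimal subfamily $F'$ with $F'[i]\ge\min\{2L,F[i]\}$ for all $i$. Then $F'[i]\le4L$. Indeed, among the members covering step $i$, the $2L$ reaching furthest left and the $2L$ reaching furthest right make any other redundant.

Thus $F'$ splits into $4L$ classes of step-disjoint intervals. In each class, $\sum(c(W_e)-c_e)\le\phi$ by the triangle inequality. Replace $\frac12e$ by $\frac12W_e$ for every $e\in F'$. This gives a feasible vector $w$, at extra cost at most $2L\phi$.

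Apply Lemma 6 to $H=F\setminus F'$, with prices $p_e=c_e-c(W_e)$. Put $\eta_i=\frac12H[i]-z[i]$ and

$$w'=w-\tfrac12H+z+a(W-q)+\sum_i\eta_ie_i .$$

This has the required form, with $a_i=a+\frac12F'[i]+\eta_i$. If $\eta_i\ne0$, then $H[i]>0$ and so $F'[i]\ge2L$. Hence $a_i\ge a$ for all $i$. Moreover,

$$c(w')-c(w)=p(z)-\tfrac12p(H)+a\phi\le a\phi,$$

which gives the cost bound.

For feasibility, fix $S$ and let $d=d_W(S)$. If $d=0$, then $d_{w'}(S)=d_w(S)$. The same holds if $d=1$: the cut then contains $q$, one step, and exactly the intervals covering that step. If $d\ge2$, compare $w'$ with the feasible vector $w^*=w-\frac12H+z+LW$:

$$d_{w'}(S)-d_{w^*}(S)\ge a(d-1)-2Ld\ge0.\qquad\square$$

Edges that do not run along a walk will be rounded by a cruder method. Call a set *$\theta$-separated* if its members are pairwise more than $\theta$ apart.

**Lemma 8.** *Let $F$ be a multiset of edges of cost at most $\lambda$, whose set of ends is $(\lambda/K^2)$-separated. Suppose that, for all $0<\theta\le\lambda$, every $\theta$-separated set of ends has at most $\Delta/\theta$ members. If $b\ge0$ and $b+\frac12F$ is feasible, one can find an integral $z\ge0$ with $b+z$ feasible and $c(z)\le\frac12c(F)+O(\Delta\log K)$.*

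**Proof.** Start with $\theta=\lambda/K^2$, and let $U$ be the set of ends. Reoptimize the fractional values within $[0,1]$, taking an optimal extreme point. By (F3), fewer than $2|U|\le2\Delta/\theta$ of them remain fractional.

If $\theta<\lambda$, replace $U$ by a maximal $2\theta$-separated subset. Move each end of a fractional edge to a nearest vertex of this subset, and buy one edge from its old place to its new one. This preserves feasibility and costs at most $16\Delta$. Double $\theta$ and repeat.

When $\theta=\lambda$, the remaining fractional edges cost at most $5\lambda$ each. Rounding them up costs at most $10\Delta$. □

It remains to show that the cruder method is seldom needed. Let $T$ be a tree and $X$ a nonempty set of its vertices. The *core* is the smallest subtree containing $X$. Its *key vertices* are those of $X$ and those of degree at least three in the core. They cut the core into fewer than $2|X|$ paths, called *segments*.

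The walk $W_P$ of a segment $P$ runs along $P$. At each interior vertex, it makes a depth-first tour of the subtrees hanging there. Each vertex of $W_P$ is assigned its first position on the walk.

Fix $\lambda>0$. An edge is *flat* if its ends lie on one walk $W_P$ and the subwalk between them costs at most $20\lambda$. The tree is *stable* if, for all core vertices $v,w$, every subpath of $T[v,w]$ without interior key vertices costs at most $2c_{vw}+\lambda$.

**Lemma 9.** *Let $T$ be stable, and let $R$ be its set of edges outside the core. Consider the nonflat edges of cost at most $\lambda$ between vertices of $T$. For $0<\theta\le\lambda$, every $\theta$-separated set $U$ of their ends satisfies $\theta|U|=O(c(R)+\lambda|X|)$.*

The proof is in Appendix 2.

**Proof of Lemma 5.**

*Scales.* Round up the edges of $F$ that cost at most $\tau/n^2$. Divide the others into *bands* $\lambda/(2K)<c_e\le\lambda/2$, where $\lambda=2\tau K^{-i}$ and $i\ge0$. We treat the even $i$ first and then the odd $i$, in the same way.

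Let $F_1,\dots,F_J$ be the nonempty bands of the current parity, with parameters $\lambda_1<\dots<\lambda_J$. Thus $\lambda_{j+1}\ge K^2\lambda_j$. Move the ends of $F_j$ to a maximal $(\lambda_j/K^2)$-separated subset of $V$, buying connecting edges as in Lemma 8. This costs $O(c(F)/K)=O(\tau)$ in total. The edges of $F_j$ now cost at most $\lambda_j$.

Let $X_j$ consist of a fixed root and the ends of $F_{j+1},\dots,F_J$. Then

$$\sum_j\lambda_j|X_j|\le4\tau+\sum_i\frac{4|F_i|\lambda_i}{K^2}\le4\tau+\frac{8c(F)}K\le12\tau.\tag{2}$$

*Trees.* Let $T_1$ be a minimum spanning tree. Given $T_j$, we make it stable for $X_j$ and $\lambda_j$ by edge exchanges, like those of Imase and Waxman [11]. If a subpath $B$ of $T[v,w]$ violates stability, add $vw$ and delete one edge of $B$. The core no longer needs $B$, so its cost falls by more than $c_{vw}+\lambda_j$.

Let $\hat T_j$ be the resulting stable tree. Let $R_j$ be its edges outside the core, and $\alpha_j$ the total cost of the added edges. Obtain $T_{j+1}$ from the core by replacing each segment $P$ by the edge $q_P$ joining its ends. Then $T_{j+1}$ contains $X_j$, and

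$$c(T_{j+1})\le c(T_j)-\alpha_j .$$

Consequently $\sum\alpha_j\le\tau$, and each band needs at most $\tau/\lambda_j\le n^2$ exchanges. The tree $T_{J+1}$ is a single vertex.

Put $\beta_j=c(T_j)+\alpha_j-c(T_{j+1})$. Since $c(T_j\cup\hat T_j)\le c(T_j)+\alpha_j$, we have

$$c(T_j\setminus\hat T_j)+c(R_j)+\sum_P\big(c(P)-c(q_P)\big)\le\beta_j,\qquad\sum_j\beta_j\le2\tau.\tag{3}$$

*Rounding.* The flat edges of $F_j$ on any one walk form a $(20K^2+1)$-short family, because their ends are $(\lambda_j/K^2)$-separated. Let $L=O(\log K)$ be the corresponding integer of Lemma 6.

We treat $j=J,\dots,1$. Before step $j$, the current feasible vector has the form

$$b+\tfrac12(F_1+\dots+F_j)+\sum_{q\in T_{j+1}}a_q\,q,\qquad a_q\in\{4L,4L+\tfrac12\}.\tag{4}$$

Here $b\ge0$ is integral, apart from any untouched half-edges of the other parity. This holds for $j=J$. Step $j$ consists of four operations.

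1. Round the nonflat edges of $F_j$ by Lemma 8. By Lemma 9 and (3), this costs $O((\beta_j+\lambda_j|X_j|)\log K)$.
2. For every segment $P$, apply Lemma 7 to $W_P$, its flat edges and $q_P$. By (3), $\sum_P(c(W_P)-c(q_P))\le2\beta_j$, so this costs at most $14L\beta_j$.
3. Add $4L$ copies of every edge of $R_j\cup(T_j\setminus\hat T_j)$, at cost at most $4L\beta_j$. Each edge of $T_j\cup\hat T_j$ now has a half-integral reserve of at least $4L$.
4. Round up the reserves on $\hat T_j\setminus T_j$, at cost at most $\alpha_j/2$, and transfer them to $b$. On $T_j$, transfer to $b$ the integral part of the excess over $4L$.

This restores (4) for $j-1$. At the end, round up the reserves on $T_1$, at cost at most $\tau/2$. By (2) and (3), the total increase is $O(\tau\log K)$. All the LPs involved can be separated by minimum cut computations. □

## 4. The cluster heuristic and its worst-case analysis

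The heuristic takes an instance, a Steiner forest $T$, and a positive number $\sigma\ge c(T)$.

**Cluster heuristic.**

*Step 1.* Replace the costs by shortest path lengths, keep only the terminals, and solve the LP.

*Step 2.* Put $u=2+Z/\sigma$. Choose a rational $D$ within a factor two of $\sqrt{u\log u}$, and compute the partition of Theorem 1.

*Step 3.* Apply Theorem 4 to the requirements inside each part.

*Step 4.* Take the union of these networks, and replace each edge by a shortest path.

No pair with a positive requirement is separated by the partition, so the result is survivable.

**Theorem 10.** *For any nonnegative costs and any requirements, the cluster heuristic runs in polynomial time and returns a network of cost at most*

$$Z+O\big(\sigma\sqrt{u\log u}\big).$$

**Proof.** Write $Z_i=Z(V_i)$ and $\tau_i=\operatorname{mst}(V_i)$. For $t\ge0$ we have $2+t\le2u(1+t/u)$, and hence $\ln(2+t)\le\ln(2u)+t/u$. By Theorem 4, the network for $V_i$ therefore costs at most

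$$Z_i+O(Z_i/u+\tau_i\log u).$$

Sum over $i$ and apply Theorem 1. The total exceeds $Z$ by

$$O\Big(D\sigma+\frac{Z+D\sigma}u+\Big(\sigma+\frac ZD\Big)\log u\Big).$$

Since $Z\le u\sigma$, every term is $O(\sigma\sqrt{u\log u})$. □

**Corollary 11.** *If every requirement is zero or at least $k\ge2$, a survivable network of cost at most $(1+O(\sqrt{\log k/k}))Z$ can be found in polynomial time.*

**Proof.** If $Z=0$, round an optimal solution up. Otherwise, an optimal solution divided by $k$ is feasible for the Steiner forest LP. The algorithms of [1, 9] then give a Steiner forest of cost at most $2Z/k$. Apply Theorem 10 with $\sigma=2Z/k$. □

The same rate holds for a wider class of cut requirements. It includes the matching-type constraints on odd sets mentioned at the end of [8]. An integer-valued function $h\ge0$ is *proper* if $h(\emptyset)=0$, $h(S)=h(V\setminus S)$, and $h(A\cup B)\le\max\{h(A),h(B)\}$ for disjoint $A,B$. The following use of a Gomory–Hu tree is standard; see [7].

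**Corollary 12.** *If $h$ is proper and its positive values are at least $k\ge2$, the program $\min\{c(x):d_x\ge h,\ x\ge0\}$ has integrality gap $1+O(\sqrt{\log k/k})$.*

**Proof.** Let $x$ be optimal. Let $r_{ij}$ be the integer part of the minimum $i$–$j$ cut value in $x$ if this is at least $k$, and zero otherwise. Then $x$ is feasible for $r$. By Corollary 11, it suffices to show that $f\ge h$.

Suppose that $f(S)<h(S)=m$. Delete the edges of weight less than $m$ from a Gomory–Hu tree of $x$. Then $S$ is a union of components. The complement of each component is a disjoint union of sets $A$ with $h(A)\le d_x(A)<m$. So $h<m$ on each component, and hence on $S$, a contradiction. □

For the connectivity types of [8], where $r_{ij}=\min\{r_i,r_j\}$, Step 2 is unnecessary. In this case the parsimonious property itself holds approximately for integral solutions. Put $\bar r_i=\max_{j\ne i}r_{ij}$. The degree reduction below follows [4, 5].

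**Corollary 13.** *Suppose that all positive connectivity types are at least $k\ge2$ and that $\sum_i\bar r_i$ is even. Then some survivable network has degree exactly $\bar r_i$ at every vertex $i$, and costs at most $(1+O(\log k/k))Z$.*

**Proof.** Keep only the terminals. By [8, Theorem 7], $\tau\le2Z/k$. Since $\tau\log(2+Z/\tau)$ increases with $\tau$, Theorem 4 gives a network of the stated cost. Add a subset of the minimum spanning tree so that each degree has the parity of $\bar r_i$.

Mader's theorem [20] states that a vertex of even degree in a 2-edge-connected multigraph can be split off completely, preserving the connectivities between all other vertices. For each $i$ in turn, attach a copy $i'$ to $i$ by $\bar r_i$ edges of cost zero. Split off $i$, and let $i'$ take its place. All requirements and degree parities are preserved, and neither the cost nor any other degree increases. The new vertex has degree $\bar r_i$. □

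## 5. Concluding remarks and extensions

The freedom to repeat edges is essential. Take three terminals $a,b,c$ with pairwise requirement $k$. Add $k$ triangles $a_ib_ic_i$ with unit costs, and free edges $aa_i$, $bb_i$, $cc_i$. Suppose that these are the only edges, and that each may be used once. Weight $\frac12$ on the triangles and weight 1 on the free edges is feasible, at cost $3k/2$. An integral solution needs two edges from every triangle, at cost $2k$. The gap is thus at least $4/3$ for every $k$.

With repetitions allowed, a unit triangle with odd requirement $k$ has gap $1+1/(3k)$. We leave open where the truth lies between this bound and Corollary 11. We also do not know whether a constant number of Steiner forests suffices in Theorem 10. In particular, our results do not give the constant additive loss of connectivity that is known for uniform requirements [6, 10, 16].

## Appendix 1: Proof of Lemma 6

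First suppose that the intervals have at most $2M$ distinct end positions. We maintain a feasible vector in which each interval has a current value and a current pair of ends. Initially all values are $\frac12$. A value that becomes integral is fixed. Each round has two parts.

*Optimization.* Minimize the total price over the fractional values, within $[0,1]$. Impose feasibility, and keep the current weight covering each step unchanged. Take an optimal extreme point, and stop if it is integral.

Otherwise, let $U$ be the set of end positions of the fractional intervals. On these variables, the tight cut constraints have rank less than $2|U|$ by (F3). The covering equations have rank less than $|U|$, since steps between consecutive positions of $U$ give the same equation. Hence fewer than $3|U|$ intervals are fractional. An interval whose ends coincide has a zero column and is not fractional, so $|U|\ge2$.

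*Grouping.* More than half of the positions in $U$ carry at most 11 ends of fractional intervals. Pair these positions consecutively along $W$, leaving at most one unpaired. In each pair, move the fractional ends from the first position to the second, and add 11 copies of the subwalk between them. Feasibility is preserved, and these subwalks have no step in common.

Each grouping removes at least $(|U|-1)/4\ge|U|/8$ positions. The process therefore ends within $N=O(\log M)$ rounds. Let $z$ be the final values, assigned to the original intervals. The total price has never increased.

Each step is passed by at most $11N$ moving ends. Thus the moves change its covering weight by at most $11N$, and restoring the original ends changes it by at most another $11N$. Likewise, a moved edge can be replaced by its original edge together with the subwalks traveled by its ends. So all three claims hold with $22N$ in place of $L$. Only the subwalk between the extreme end positions is affected.

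In each round, the common denominator is multiplied by at most the determinant of a 0–1 matrix. The numbers therefore keep polynomial size.

For a general $M$-short family, number its end positions consecutively. Each interval lies in one of the blocks $\{iM+1,\dots,iM+2M\}$, $i\ge0$. Assign it to such a block, and treat the blocks one after another. Every step lies within at most two blocks, so $L=44N$ suffices. □

## Appendix 2: Proof of Lemma 9

Regard $T$ as a continuous tree whose edge lengths are the costs. Let $\pi(v)$ be the core vertex nearest to $v$ along $T$. Call $v$ *deep* if its tree distance from $\pi(v)$ exceeds $\lambda$. Call a core vertex *remote* if its tree distance from every key vertex exceeds $33\lambda$. Stability gives the following fact.

(∗) If $y$ is remote and $y'$ is a core vertex with $c_{yy'}\le16\lambda$, then $T[y,y']$ contains no key vertex and has length at most $2c_{yy'}+\lambda$.

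Indeed, the subpath from $y$ to the first key vertex would otherwise have length at most $33\lambda$.

Among the remote vertices $\pi(a)$ with $a\in U$ not deep, choose a maximal set $Y$ whose pairwise tree distances exceed $33\lambda$. We assign to each $y\in Y$ a portion $R_y$ of $R$ of length at least $\lambda$. Write $y=\pi(a)$ with $a\in U$ not deep, and let $ab$ be a nonflat edge of cost at most $\lambda$.

- If $b$ is deep, let $R_y$ be the initial portion, of length $\lambda$, of the path from $b$ to the core. Note that $c_{yb}\le2\lambda$.
- Otherwise $c_{y\pi(b)}\le3\lambda$. By (∗), the path $B=T[y,\pi(b)]$ lies in the interior of a segment and has length at most $7\lambda$. The subwalk between $a$ and $b$ uses $B$ once and the edges hanging from $B$ at most twice. Since $ab$ is not flat, the hanging subtrees have total length more than $6\lambda$. Let $R_y$ consist of their points within tree distance $\lambda$ of $B$. Either this is all of them, or it contains a path of length $\lambda$.

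In both cases, each point of $R_y$ is within tree distance $\lambda$ of a vertex $v$ with $c_{yv}\le7\lambda$. If $R_y$ met $R_{y'}$ for distinct $y,y'\in Y$, we would have $c_{yy'}\le16\lambda$. Then (∗) would contradict the choice of $Y$. Therefore $\lambda|Y|\le c(R)$.

The lemma is trivial if $|U|\le1$. Otherwise, the tree balls of radius $\theta/2$ around the members of $U$ are disjoint, and each has length at least $\theta/2$. The ball around a deep vertex lies in $R$. By maximality of $Y$, any other ball meets the core only within tree distance $34\lambda$ of a key vertex or of $Y$.

That part of the core has length at most $68\lambda$ per segment plus $68\lambda$ per member of $Y$. Hence

$$\tfrac12\theta|U|\le c(R)+68\lambda(2|X|+|Y|)\le69\,c(R)+136\,\lambda|X|.\qquad\square$$
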